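# An Eigengap Forces Clusters: Sharp Guarantees for Kernel Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel clustering algorithms often assume that the kernel matrix has a gap after its $C$-th eigenvalue, and the gap is read as evidence of $C$ clusters. We determine when this reading is correct. For the RBF kernel, and for every other infinitely divisible kernel, we prove that the top $C$ eigenvectors of the trace-one kernel matrix encode a partition of the data up to error $O(\lambda_{C+1}/\lambda_C^2)$. Nothing is assumed about the data, and the constant does not depend on the number of points, the dimension, the kernel width or $C$. The bound is optimal up to an absolute constant for every $C\ge2$, and it fails already for the average of two RBF kernels. The partition is essentially unique and can be recovered from $m$ random Fourier components with additional error $O(1/(Cm\lambda_C^2))$. We also bound the optimal kernel *k*-means error from above by the eigenvalues alone.**

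***Keywords*—Kernel clustering, Eigengap, Kernel *k*-means, Random Fourier features**

## I. Introduction

Many kernel clustering methods represent the data by the top $C$ eigenvectors of a kernel matrix. The number $C$ is commonly chosen by looking for a drop in the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ [3], [4].

Chitta, Jain and Jin made this approach scalable in [1]. Their SV clustering algorithm runs *k*-means on the top singular vectors of a matrix of $m$ random Fourier components [2]. When $\lambda_C-\lambda_{C+1}$ is large, these vectors approximate the top eigenspace with squared error $O(1/m)$.

An accurate eigenspace is useful for clustering only if it describes clusters, and a gap need not guarantee this. Equally spaced points on a circle have a gap after $\lambda_3$, but no partition of them is distinguished. The ratio $\lambda_4/\lambda_3$ even tends to zero as the circle shrinks. We therefore ask which condition on the eigenvalues, if any, forces clusters to exist.

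We show that the condition is $\lambda_{C+1}\ll\lambda_C^2$. Among all data sets with $\lambda_{C+1}/\lambda_C^2\le t\le1$, the worst-case squared distance from the top eigenspace to a clustered one is $\Theta(t)$, uniformly in $C\ge2$. The clusters need not be weakly connected: the kernel similarity between two of them may be arbitrarily close to one.

The same analysis describes the clusters in the input space and bounds the loss in the spectral relaxation of kernel *k*-means. It also gives recovery guarantees for Fourier feature clustering whose only hypotheses concern eigenvalues.

Section II discusses earlier work and Section III fixes notation. Section IV states the guarantees, Section V shows their limits, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Most analyses of kernel spectral clustering argue from clusters to eigenvectors. They assume a nearly block diagonal matrix [5] or a mixture model [6]–[9]. The closest conclusion to ours is that of Schiebinger, Wainwright and Yu [7]. They show that the embedded points concentrate in orthogonal cones if the mixture components overlap little and are hard to divide. We obtain concentration near orthogonal lines from the eigenvalues alone.

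In the opposite direction, higher-order Cheeger inequalities produce clusters from small eigenvalues of a graph Laplacian [10]–[12], and structure theorems then show that spectral clustering finds them [13], [14]. These results concern sets of low conductance. They require the top $C$ eigenvalues of the normalized similarity matrix to be close to the largest one, and in that regime they can depend better on $C$ than ours. We allow $\lambda_C/\lambda_1$ to be arbitrarily small. In this range no theorem holds for general nonnegative similarities (Section V-B).

Sinop [15] and Damle, Minden and Ying [16] round a subspace that is assumed to be close to a clustered one. Cheng et al. [17] show that Fourier features preserve kernel *k*-means costs, which does not address whether a good partition exists.

The exact form of our question belongs to the moment problem. The flat extension theorem [18] recovers finitely many atoms from a rank condition by means of multiplication operators, and a perturbation analysis appears in [19]. We use multiplication operators too. To our knowledge, no earlier result derives a bound like ours, free of the dimension and of $C$, from the spectrum of a kernel matrix.

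Several of our tools come from elsewhere. Lemma 3 is a kernel analogue of the Thomas–Reiche–Kuhn sum rule, as used by Harrell and Stubbe [20]. Combining a sum rule with a gap to localize states is an idea from solid state physics [21]. Lemma 5 uses an estimate of Gil' [22] for matrix exponentials. Our rounding combines pivoting, as in [16], with the determinantal sampler of [23]. Our lower bound uses the flat limit of kernel matrices [24].

## III. Background

**Kernel matrices:** A positive kernel $\kappa$ with $\kappa(x,x)=1$ is *infinitely divisible* if $\kappa^t$ is positive semidefinite for every $t>0$. The RBF, Laplacian and rational quadratic kernels of every width are examples. By Schoenberg's theorem [25], any finite data set can then be mapped into some $\mathbb R^d$ so that

$$\kappa(x_i,x_j)=\exp(-|x_i-x_j|^2/2).\tag{1}$$

Our bounds do not involve $d$, so we prove them for (1). Except in Section V-B, $\kappa$ is infinitely divisible.

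Given points $x_1,\dots,x_n$ and positive weights $\mu_i$ that sum to one, let

$$K_{ij}=\sqrt{\mu_i\mu_j}\,\kappa(x_i,x_j),\qquad \operatorname{tr}K=1.$$

The choice $\mu_i=1/n$ gives the matrix in [1]. Weights inversely proportional to the degrees give a multiple of the degree-normalized matrix in [7].

Let $(\lambda_a,v_a)$ be the eigenpairs of $K$ in descending order, and fix $C<n$ with $\lambda_C>0$. Write

$$V=(v_1,\dots,v_C),\qquad P=VV^\top,\qquad \tau=\sum_{b>C}\lambda_b.$$

We use $\|\cdot\|$ for operator and $L^2$ norms and $|\cdot|_F$ for the Frobenius norm. Constants in $O(\cdot)$ in the theorems are absolute.

**Clustered eigenspaces:** The row $V_i\in\mathbb R^C$ is the spectral embedding of $x_i$. Its *leverage* is $\nu_i=|V_i|^2=P_{ii}$, and the leverages sum to $C$. For a set $B$ of indices, let $\nu(B)=\sum_{i\in B}\nu_i$. Let $\sigma(B)\le\min(1,\nu(B))$ be the top eigenvalue of the principal submatrix $P_B$, with $\sigma(\emptyset)=0$.

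The *defect* of a partition $S=(S_1,\dots,S_C)$, whose parts may be empty, is

$$\delta(V,S)=\frac1C\min_{L_1,\dots,L_C}\sum_{k}\sum_{i\in S_k}\operatorname{dist}(V_i,L_k)^2=1-\frac1C\sum_k\sigma(S_k),\tag{2}$$

where the $L_k$ are lines through the origin. The two expressions agree because the best line for $S_k$ leaves the error $\nu(S_k)-\sigma(S_k)$.

The defect lies in $[0,1]$. It is zero exactly when the eigenspace has a basis with one vector supported on each cluster, that is, when the embedded clusters lie on $C$ orthogonal lines. In general it is the mean squared sine of the principal angles to the nearest such subspace.

We compare two partitions by

$$\operatorname{err}(S,S')=\min_\pi\frac1C\sum_k\nu(S_k\setminus S'_{\pi(k)}),$$

where $\pi$ ranges over permutations. If the eigenvectors are constant on each $S_k$, this is the average fraction of misassigned points per cluster. In general the leverages discount isolated outliers, which belong to no cluster.

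**Kernel *k*-means:** The optimal clustering error is

$$E=\min_S\ \min_{c_1,\dots,c_C\in\mathcal H_\kappa}\ \sum_k\sum_{i\in S_k}\mu_i\,|\kappa(x_i,\cdot)-c_k|^2_{\mathcal H_\kappa},$$

where $\mathcal H_\kappa$ is the reproducing kernel Hilbert space. The spectral relaxation gives $E\ge\tau$ [26]. For uniform weights, the error of $S$ is $\operatorname{tr}(K(I-\Pi_S))$, where $\Pi_S$ projects onto the span of the cluster indicator vectors.

**Random Fourier features:** Let $\kappa$ be continuous and shift-invariant, and draw $w_1,\dots,w_m$ from its Fourier transform. Let $H$ be the $n\times2m$ matrix with rows $\sqrt{\mu_i/m}\,(\cos w_l^\top x_i,\sin w_l^\top x_i)_{l\le m}$, and let $\widehat K=HH^\top$. Each entry $\widehat K_{ij}$ has mean $K_{ij}$ and variance at most $\mu_i\mu_j/m$. Hence

$$\mathbb E|\widehat K-K|_F^2\le1/m.\tag{3}$$

## IV. Kernel Clustering under an Eigengap

We measure the gap by

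$$\eta=\frac{T\,\lambda_{C+1}}{\lambda_C^2},\qquad T=\lambda_1+\dots+\lambda_C+\lambda_1\ln\frac1{\lambda_1}.$$

Since $T\le2$, we have $\eta\le2\lambda_{C+1}/\lambda_C^2$. Also $T\le(C+\ln n)\lambda_1$, so $\eta$ remains informative when all the eigenvalues are small.

***Theorem 1:*** *Every data set has a partition $S^*$ with*

$$\delta(V,S^*)\le2600\,\eta=O\!\left(\frac{\lambda_{C+1}}{\lambda_C^2}\right).$$

*Moreover, any two partitions satisfy $\operatorname{err}(S,S')\le10\,(\delta(V,S)+\delta(V,S'))$.*

The theorem needs only $\lambda_{C+1}$ to be small, and allows the tail $\tau$ to be large. This matters in high dimensions. For example, take $n/C$ copies of each of $C$ distinct points, and move every copy a distance $\rho$ in its own new orthogonal direction. Then $\lambda_{C+1}\le1/n$ and $\lambda_C$ stays bounded below, while $\tau\to1-e^{-\rho^2}$.

A somewhat larger gap also determines the shape of the clusters in the input space.

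***Theorem 2:*** *Let $\kappa$ be the RBF kernel (1), and assume $C^2\eta\le1/500$. There are centers $c_1,\dots,c_C\in\mathbb R^d$ whose nearest-center partition $S$ satisfies $\delta(V,S)\le41C\eta$. For all $k\ne l$ and all unit vectors $u$,*

$$|c_k-c_l|^2\ge\frac{\lambda_C}{4\lambda_1},\qquad\sum_k\sum_{i\in S_k}\nu_i\langle u,x_i-c_k\rangle^2\le\frac{8C^2\lambda_{C+1}}{\lambda_C}.$$

The leverage-weighted spread in any direction is thus at most $32C^2\eta$ times the squared separation. A separated mixture, which earlier analyses assume, is here a consequence of the gap. In particular, the clusters revealed by such a gap are linearly separable up to a small error.

Chitta et al. [1, Theorem 4] use $\tau$ to bound the loss from restricting the centers to the top eigenspace. The next theorem uses it to bound the clustering error itself.

***Theorem 3:*** *Every data set satisfies*

$$\tau\le E\le O\!\left(C^2\frac{\lambda_1}{\lambda_C}\right)\tau.$$

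*If $\lambda_1\lambda_{C+1}\le\lambda_C^2/2$, the factor $C^2$ can be replaced by $C$.*

The clusters in Theorem 1 lie along lines and need not concentrate at points. Algorithm 1 therefore replaces the *k*-means step of SV clustering by a step that finds lines.

---

**Algorithm 1** Pivoted SV clustering

**Input:** data $x_1,\dots,x_n$; kernel $\kappa$; number of Fourier components $m$; number of clusters $C$

**Output:** a partition $\widehat S$

1. Compute $H$ and the matrix $\widehat V$ of its top $C$ left singular vectors.
2. Choose $C$ pivot rows of $\widehat V$ in turn. Choose each with probability proportional to its squared distance from the span of the earlier pivots.
3. Assign every row to the pivot whose line is nearest to it.

---

***Theorem 4:*** *Let $\kappa$ also be continuous and shift-invariant, and let $\mu_i=1/n$.*

*(a) The output of Algorithm 1 and the partition $S^*$ of Theorem 1 satisfy*

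$$\mathbb E\operatorname{err}(\widehat S,S^*)=O\!\left(\eta+\frac1{Cm\lambda_C^2}\right).$$

*(b) Let $S^{\rm sv}$ be an $\alpha$-approximate k-means partition of the rows of $\widehat V$, and let $S^{\rm opt}$ be an optimal kernel k-means partition, both with $C$ nonempty parts. Then*

$$\frac1C\,\mathbb E\,|\Pi_{S^{\rm sv}}-\Pi_{S^{\rm opt}}|_F^2=O(\alpha)\left(\frac{\lambda_1\tau}{\lambda_C^2}+\frac1{Cm\lambda_C^2}\right).$$

Part (b) concerns the unmodified algorithm of [1]. It compares its output with the optimum of kernel *k*-means on the full kernel matrix.

**Computational Complexity:** Algorithm 1 takes $O(ndm+nm^2+nC^2)$ time, which is linear in $n$. The Fourier term in Theorem 4 is at most $\epsilon$ once $m\ge1/(C\lambda_C^2\epsilon)$. When $\lambda_C$ is of order $1/C$, this is $O(C/\epsilon)$ components.

## V. Worst-Case Analysis

We report no experiments. Instead, we test the guarantees against explicit data sets.

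### A. Data sets that attain the bound

***Theorem 5:*** *There is an absolute constant $c>0$ with the following property. For every $C\ge2$ and $t\in(0,1]$, some uniformly weighted data set in $\mathbb R^{C-1}$ has an RBF kernel matrix with $\lambda_{C+1}/\lambda_C^2\le t$ and $\delta(V,S)\ge ct$ for every partition $S$.*

In these data sets the ratio $\lambda_{C+1}/\lambda_C$ can be made arbitrarily small while the defect stays above $ct$. No bound in terms of that ratio alone is possible.

### B. Other kernels

Infinite divisibility cannot be dropped. Consider

$$\kappa(x,y)=\tfrac12\big(e^{-|x-y|^2}+e^{-2|x-y|^2}\big),$$

which is positive, radial and positive definite. Take $n$ mutually orthogonal points, and let $t_i=e^{-|x_i|^2}$ take the values $1/4$, $1/2$ and $3/4$ equally often.

With $a=(t_i)_i$ and $b=(t_i^2)_i$, the matrix $K$ equals $(aa^\top+bb^\top)/(2n)$ plus a diagonal matrix with entries in $[0,1/n]$. As $n\to\infty$, therefore, $\lambda_3\to0$ while $\lambda_2$ stays bounded below. The top eigenspace approaches $\operatorname{span}(a,b)$, whose embedded points lie on three distinct lines with fixed leverage on each. For $C=2$ we get $\eta\to0$, but the defect stays bounded away from zero.

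## VI. Conclusions

For infinitely divisible kernels, a small value of $\lambda_{C+1}/\lambda_C^2$ certifies that the data has $C$ clusters. The resulting error bound is optimal in the worst case, and random Fourier features recover the clusters in time linear in $n$.

We have not optimized the constants, which are too large for direct numerical use. We also do not know whether the logarithm in $T$ is needed, or what the best powers of $C$ are in Theorems 2 and 3.

## APPENDIX

### ROUNDING AN EIGENSPACE

In this part $V$ is any $n\times C$ matrix with orthonormal columns. Note that $\sum_jP_{ij}^2=\nu_i$. Let $\theta_{ij}$ be the angle between the lines through $V_i$ and $V_j$, and recall that its sine obeys the triangle inequality. Zero rows contribute nothing below. Define

$$D(V)=\sum_{i,j}P_{ij}^2\sin^2\theta_{ij}.$$

***Lemma 1:*** *Let $J$ be the set of pivots chosen from $V$ by step 2 of Algorithm 1. For any costs $\rho_{ij}\ge0$,*

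$$\mathbb E\sum_i\nu_i\min_{j\in J}\rho_{ij}\le\sum_{i,j}P_{ij}^2\rho_{ij}.$$

*In particular, the partition from step 3 has expected defect at most $D(V)/C$.*

*Proof:* After $l$ pivots, the squared distances to their span sum to $C-l$. An ordered sequence of pivots therefore has probability $\det(V_J)^2/C!$, and the set $J$ has probability $\det(V_J)^2$. For any set $B$, the Cauchy–Binet formula and $V_B^\top V_B\preceq I$ give

$$\Pr(J\subseteq B)=\det(V_B^\top V_B)\le\lambda_{\min}(V_B^\top V_B)\le\frac1{\nu_i}\sum_{j\in B}P_{ij}^2.$$

The last step uses the test vector $V_i/|V_i|$. Take $B=\{j:\rho_{ij}>t\}$, integrate over $t\ge0$, and sum over $i$. For the last claim, take $\rho_{ij}=\sin^2\theta_{ij}$. ∎

***Lemma 2:*** *All partitions $S,S'$ satisfy $D(V)\le6C\delta(V,S)$ and $\operatorname{err}(S,S')\le10(\delta(V,S)+\delta(V,S'))$.*

*Proof:* Write $\delta,\delta'$ for the two defects. The pairs separated by $S$ satisfy

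$$\sum_{i,j\text{ separated}}P_{ij}^2=C-\sum_k|P_{S_k}|_F^2\le\sum_k(1-\sigma(S_k)^2)\le2C\delta.\tag{4}$$

Let $\alpha_i$ be the angle from $V_i$ to its optimal line in (2). Within a part, $\sin^2\theta_{ij}\le2\sin^2\alpha_i+2\sin^2\alpha_j$. Such pairs contribute at most $4\sum_i\nu_i\sin^2\alpha_i=4C\delta$ to $D(V)$. This proves the first claim.

Next consider the cells $B=S_k\cap S'_l$. We have $|P_B|_F^2\le\sigma(B)\nu(B)$. Applying (4) to both partitions gives

$$\sum_B\nu(B)(1-\sigma(B))\le2C(\delta+\delta').$$

The cells with $\nu(B)\le2/3$ therefore have total leverage at most $6C(\delta+\delta')$. Discard them.

A part $S_k$ that contains two of the other cells has $\nu(S_k)>4/3$, so $\nu(S_k)\le4(\nu(S_k)-\sigma(S_k))$. Such parts have total leverage at most $4C\delta$. Discard them, and do the same for $S'$. The remaining cells match parts of $S$ one-to-one with parts of $S'$, and the discarded leverage is at most $10C(\delta+\delta')$. ∎

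### PROOFS OF THEOREMS

For Theorems 1–3 we may assume that the points in (1) are distinct. Merging equal points and adding their weights preserves the nonzero eigenvalues. It also preserves the defect, the leverage sums and the error of any partition that keeps the copies together. After merging, $K$ is positive definite. If only $C$ points remain, then $\lambda_{C+1}=0$ and all sums over $b>C$ are empty. By the Perron–Frobenius theorem, $\nu_i\ge v_1(i)^2>0$.

Set $r=\lambda_{C+1}/\lambda_C$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_C)$. For a unit vector $u\in\mathbb R^d$, define

$$X_u=\operatorname{diag}(\langle u,x_i\rangle),\qquad X^u_{ab}=v_a^\top X_uv_b,\qquad R_u=(I-P)X_uP.$$

Write $[A,B]=AB-BA$. The matrix $[X_u,P]=R_u-R_u^\top$ has entries $\langle u,x_i-x_j\rangle P_{ij}$, so

$$\sum_{i,j}P_{ij}^2\langle u,x_i-x_j\rangle^2=2|R_u|_F^2.\tag{5}$$

For a subspace $U$, the notation $\sum_{u\in U}$ means a sum over an orthonormal basis of $U$.

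Let $w\sim\mathcal N(0,I_d)$ and $w_u=\langle u,w\rangle$. Define the Fourier feature map from $\mathbb C^n$ to $L^2$ by

$$(\Phi f)(w)=\sum_if(i)\sqrt{\mu_i}\,e^{\mathrm i\langle w,x_i\rangle}.$$

Differentiating the Gaussian characteristic function gives

$$\Phi^*\Phi=K,\qquad\Phi^*w_u\Phi=-\mathrm i[X_u,K],\qquad\Phi^*w_u^2\Phi=K-[X_u,[X_u,K]].\tag{6}$$

The functions $\psi_a=\Phi v_a/\sqrt{\lambda_a}$ are therefore orthonormal, and

$$\langle\psi_b,w_u\psi_a\rangle=-\mathrm i\,X^u_{ab}\,\frac{\lambda_a-\lambda_b}{\sqrt{\lambda_a\lambda_b}}.\tag{7}$$

#### Proof of Theorem 1

The second claim is part of Lemma 2. The first is trivial if $\eta>1/2$. Since $T\ge\lambda_1$, we may assume

$$\lambda_1\lambda_{C+1}\le\lambda_C^2/2,\tag{8}$$

which implies $r\le1/2$.

Lemmas 3–5 show that multiplication by a linear function nearly preserves the top eigenspace. Lemma 6 reduces the relevant directions to at most $2C$. Lemma 7 shows that only one line in the eigenspace can be concentrated at a given location. Together they bound $D(V)$.

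***Lemma 3:*** *For every unit vector $u$ and every $l$, with no assumption on the gap,*

$$\sum_{a\le l<b}(X^u_{ab})^2\left(\frac{\lambda_a}{\lambda_b}-\frac{\lambda_b}{\lambda_a}\right)\le l.\tag{9}$$

*If $r\le1/2$, then*

$$|R_u|_F^2\le\tfrac43Cr,\qquad|K^{1/2}[X_u,P]|_F^2\le2C\lambda_{C+1}.\tag{10}$$

*Proof:* By (7), Bessel's inequality and (6),

$$\sum_b(X^u_{ab})^2\frac{(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b}\le\|w_u\psi_a\|^2=1-2\sum_b(X^u_{ab})^2\Big(1-\frac{\lambda_b}{\lambda_a}\Big).$$

This rearranges to $\sum_b(X^u_{ab})^2(\lambda_a/\lambda_b-\lambda_b/\lambda_a)\le1$. Sum over $a\le l$. The terms with $b\le l$ cancel by antisymmetry, which leaves (9).

The left sides in (10) are $\sum_{a\le C<b}(X^u_{ab})^2$ and $\sum_{a\le C<b}(\lambda_a+\lambda_b)(X^u_{ab})^2$. For $a\le C<b$, the bracket in (9) is at least $3\lambda_C/(4\lambda_b)$. It is also at least $(\lambda_a+\lambda_b)/(2\lambda_{C+1})$. These two facts give (10). ∎

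***Lemma 4:*** *If $r\le1/2$, then $\Omega:=\sum_{u\in\mathbb R^d}|R_u|_F^2\le8CT/\lambda_C$.*

*Proof:* Let $\beta$ be the squared norm of the map $(g_u)_u\mapsto\sum_uw_u\Phi g_u$. Its Gram matrix consists of the $d\times d$ blocks $K_{ij}(I-(x_i-x_j)(x_i-x_j)^\top)$, whose norms are at most $K_{ij}(1+|x_i-x_j|^2)$.

Put $L=\ln(1/\lambda_1)$. For all $s\ge0$ we have $se^{-s/2}\le2Le^{-s/2}+e^{-L}$. The matrix of block norms is thus entrywise at most $(1+2L)K+\lambda_1\sqrt\mu\sqrt\mu^\top$. It follows that $\beta\le2(1+L)\lambda_1\le2T$.

Apply the adjoint map to $\Phi v_a$ and use (6). This gives $\sum_u|[X_u,K]v_a|^2\le2T\lambda_a$. For $a\le C<b$ we have $v_b^\top[X_u,K]v_a=(\lambda_a-\lambda_b)X^u_{ab}$ and $\lambda_a-\lambda_b\ge\lambda_a/2$. Hence $\sum_u\sum_{b>C}(X^u_{ab})^2\le8T/\lambda_a$. Sum over $a\le C$. ∎

The next lemma saves a factor of $C$ over summing (10) across directions.

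***Lemma 5:*** *Assume (8). Let $\dim U\le2C$, and let $w_U$ be the projection of $w$ onto $U$. Every $h$ in the complex span of $\psi_1,\dots,\psi_C$ satisfies*

$$\mathbb E\big[|w_U|^2|h(w)|^2\big]\le51C\|h\|^2.\tag{11}$$

*Every unit vector $f\in\operatorname{range}P$ satisfies*

$$\sum_{u\in U}|R_uf|^2\le204\,Cr.\tag{12}$$

*Proof:* Fix a unit vector $u$. Let $Y=V^\top X_uV$ and $A=\Lambda^{1/2}Y\Lambda^{-1/2}$. The eigenvalues of $A$ are real. So $A$ is orthogonally similar to $G+N$, with $G$ real diagonal and $N$ strictly upper triangular. Using $(\lambda_a-\lambda_b)^2\le\lambda_a^2-\lambda_b^2$ and (9) with $l=a$,

$$|N|_F^2=\tfrac12|A-A^\top|_F^2=\sum_{a<b\le C}(X^u_{ab})^2\frac{(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b}\le\sum_{a<C}a\le C^2.$$

We now bound $e^{\mathrm itA}$ for real $t$, following [22]. Let $\bar N$ be the entrywise absolute value of $N$, and let $n_b$ be the norm of its $b$-th column. For real $z$, Cauchy–Schwarz gives $(z^\top\bar N)_b^2\le n_b^2\sum_{a<b}z_a^2$. Iterating,

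$$\|\bar N^p\|^2\le\sum_{b_1<\dots<b_p}n_{b_1}^2\cdots n_{b_p}^2\le\frac{C^{2p}}{p!}.$$

Expand $e^{\mathrm it(G+N)}$ in powers of $N$ by Duhamel's formula. The factors $e^{\mathrm isG}$ are diagonal and unitary, so the term of order $p$ is entrywise bounded by $|t|^p\bar N^p/p!$. Therefore

$$\|e^{\mathrm itA}\|\le\sum_{p\ge0}\frac{|t|^p}{\sqrt{p!}}\cdot\frac{C^p}{p!}\le e^{t^2/2+C}.$$

Duhamel's formula also gives $\|e^{\mathrm itX_u}V-Ve^{\mathrm itY}\|\le|t|\,\|X_uV-VY\|=|t|\,\|R_u\|$.

Normalize $\|h\|=1$, so that $h=\Phi V\Lambda^{-1/2}z$ with $|z|=1$. Translating $h$ by $tu$ multiplies its coefficient vector by $e^{\mathrm itX_u}$. By (8) and (10),

$$\begin{aligned}\|h(\cdot+tu)\|&=|K^{1/2}e^{\mathrm itX_u}V\Lambda^{-1/2}z|\\&\le\|e^{\mathrm itA}\|+|t|\sqrt{\lambda_1/\lambda_C}\,\|R_u\|\\&\le e^{t^2/2+C}+|t|\sqrt C\le2e^{t^2/2+C}.\end{aligned}$$

For every $y\in\mathbb R^d$, a Gaussian change of variables now gives

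$$\mathbb E\big[e^{\langle y,w\rangle}|h(w)|^2\big]=e^{|y|^2/2}\|h(\cdot+y)\|^2\le4e^{2C+3|y|^2/2}.$$

Average over a centered Gaussian $y$ on $U$ with covariance $I/6$. This yields

$$\mathbb E\big[e^{|w_U|^2/12}|h(w)|^2\big]\le4e^{2C}2^C.$$

Jensen's inequality for the density $|h|^2$ gives (11), because $12(\ln4+2C+C\ln2)\le51C$.

For (12), write $f=\sum_{a\le C}z_av_a$ and $h_p=\sum_{a\le C}z_a\lambda_a^{-p-1/2}\psi_a$. Then $\|h_p\|\le\lambda_C^{-p-1/2}$. Solving (7) for $X^u_{ab}$ and expanding a geometric series gives, for $b>C$,

$$v_b^\top R_uf=\mathrm i\sum_{p\ge0}\lambda_b^{p+1/2}\langle\psi_b,w_uh_p\rangle.$$

By the triangle inequality, Bessel's inequality and (11),

$$\Big(\sum_{u\in U}|R_uf|^2\Big)^{1/2}\le\sum_{p\ge0}r^{p+1/2}\sqrt{51C}\le2\sqrt{51Cr}.\qquad∎$$

***Lemma 6:*** *If $r\le1/2$, there is a subspace $U$ of dimension at most $2C$ such that, for all unit vectors $u'\perp U$ and $f\in\mathbb R^n$,*

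$$\sum_i\nu_i\langle u',x_i\rangle^2\le\tfrac83Cr,\qquad\sum_{u\in U^\perp}|PX_uf|^2\le\tfrac83Cr.\tag{13}$$

*Proof:* The matrix $Q_{ij}=P_{ij}^2/\sqrt{\nu_i\nu_j}$ is positive semidefinite by the Schur product theorem, and it has trace $C$. For $y=(\sqrt{\nu_i}\,t_i)_i$,

$$y^\top(I-Q)y=\tfrac12\sum_{i,j}P_{ij}^2(t_i-t_j)^2.$$

At most $2C$ eigenvalues of $Q$ exceed $1/2$. Put $y_u=(\sqrt{\nu_i}\langle u,x_i\rangle)_i$, and let $U^\perp$ consist of all $u$ for which $y_u$ is orthogonal to the corresponding eigenvectors. Then $\dim U\le2C$. For unit $u\in U^\perp$, (5) and (10) give

$$|y_u|^2\le2y_u^\top(I-Q)y_u=2|R_u|_F^2\le\tfrac83Cr.$$

This is the first claim. It bounds the operator norm of the map $u\mapsto y_u$ on $U^\perp$.

Next, $v_a^\top X_uf=\langle y_u,z_a\rangle$, where $z_a(i)=v_a(i)f(i)/\sqrt{\nu_i}$. These vectors satisfy $\sum_{a\le C}|z_a|^2=1$. Applying the adjoint map to each $z_a$ gives the second claim. ∎

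We measure how concentrated a vector $f$ is at a location $c\in\mathbb R^d$ by

$$\mathcal E(f,c)=\sum_{u\in\mathbb R^d}|K^{1/2}(X_u-\langle u,c\rangle I)f|^2.$$

The triangle inequality gives

$$\sqrt{\mathcal E(f,c')}\le\sqrt{\mathcal E(f,c)}+\sqrt{f^\top Kf}\;|c-c'|.\tag{14}$$

***Lemma 7:*** *For every $c$ there is a unit vector $g_c\in\operatorname{range}P$ such that every unit vector $f\in\operatorname{range}P$ satisfies $\lambda_C\sin^2\angle(f,g_c)\le\mathcal E(f,c)$.*

*Proof:* Let $F(w)=e^{-\mathrm i\langle w,c\rangle}(\Phi f)(w)$. Then $\mathbb E|\nabla F|^2=\mathcal E(f,c)$, and $\mathbb EF$ is a real linear functional of $f$. The Gaussian Poincaré inequality [27] states that $\mathbb E|F-\mathbb EF|^2\le\mathbb E|\nabla F|^2$. On the kernel of this functional we therefore have

$$\mathcal E(f,c)\ge f^\top Kf\ge\lambda_C|f|^2.$$

So the nonnegative quadratic form $\mathcal E(\cdot,c)$ on $\operatorname{range}P$ has at most one eigenvalue below $\lambda_C$. Take $g_c$ to be its lowest eigenvector. ∎

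We now combine the lemmas. Let $U$ be the subspace from Lemma 6, and let $\bar x_i$ be the projection of $x_i$ onto $U$. With $\mathbf e_i$ the standard basis vectors, define

$$f_i=P\mathbf e_i/\sqrt{\nu_i},\qquad\ell_i=f_i^\top Kf_i,\qquad\varepsilon_i=\mathcal E(f_i,\bar x_i).$$

The $f_i$ are unit vectors whose lines meet at the angles $\theta_{ij}$. Also $\sum_i\nu_i\ell_i=\operatorname{tr}\Lambda\le T$.

Since $(X_u-\langle u,x_i\rangle I)P\mathbf e_i=[X_u,P]\mathbf e_i$,

$$\sum_i\nu_i\varepsilon_i=\sum_{u\in U}|K^{1/2}[X_u,P]|_F^2+\sum_a\lambda_a\sum_{u\in U^\perp}|PX_uv_a|^2.$$

By (10), the first sum is at most $4C^2\lambda_{C+1}\le4CrT$. By (13), the terms with $a\le C$ contribute at most $\frac83CrT$. By Lemma 4, the terms with $a>C$ contribute at most $\lambda_{C+1}\Omega\le8CrT$. Hence

$$\sum_i\nu_i\varepsilon_i\le15\,CrT.\tag{15}$$

Consider a pair with $\ell_i\le\ell_j$. Apply Lemma 7 to $f_i$ and $f_j$ at $c=\bar x_j$, and use (14). We obtain

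$$\sqrt{\lambda_C}\,\sin\theta_{ij}\le\sqrt{\varepsilon_i}+\sqrt{\varepsilon_j}+\sqrt{\min(\ell_i,\ell_j)}\;|\bar x_i-\bar x_j|.\tag{16}$$

By symmetry this holds for all pairs. For the last term, (12) gives

$$\begin{aligned}\sum_{i,j}P_{ij}^2\min(\ell_i,\ell_j)|\bar x_i-\bar x_j|^2&=\sum_{u\in U}\sum_{i,j}\min(\ell_i,\ell_j)\big((R_u)_{ij}-(R_u)_{ji}\big)^2\\&\le4\sum_{u\in U}\sum_{i,j}\ell_j(R_u)_{ij}^2\\&=4\sum_j\nu_j\ell_j\sum_{u\in U}|R_uf_j|^2\le816\,CrT.\end{aligned}$$

Square (16), multiply by $P_{ij}^2$ and sum. With (15), this gives

$$\lambda_CD(V)\le3(15+15+816)\,CrT.$$

Since $rT/\lambda_C=\eta$, we have $D(V)\le2600\,C\eta$. Lemma 1 now supplies $S^*$. ∎

#### Proof of Theorem 2

The hypothesis implies (8), so we keep the notation above. Apply Lemma 1 with $\rho_{ij}=|\bar x_i-\bar x_j|^2$. By (5) and (10), there are centers $c_1,\dots,c_C\in U$ whose nearest-center partition satisfies

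$$\sum_k\sum_{i\in S_k}\nu_i|\bar x_i-c_k|^2\le\tfrac{16}3C^2r.\tag{17}$$

The points $x_i$ and $\bar x_i$ have the same nearest center, because the centers lie in $U$. Split a unit vector $u$ into its components in $U$ and $U^\perp$. Then (13) and (17) bound the spread along $u$ by $\frac{16}3C^2r+\frac83Cr\le8C^2r$.

By (14), (15) and (17),

$$\epsilon:=\frac1{\lambda_C}\sum_k\sum_{i\in S_k}\nu_i\,\mathcal E(f_i,c_k)\le30C\eta+\tfrac{32}3C^2\eta\le41C^2\eta\le\tfrac1{10}.$$

Lemma 7 gives $C\delta(V,S)\le\epsilon$. By (2), every part then has $1-\epsilon\le\nu(S_k)\le1+\epsilon$.

Finally, fix $k\ne l$ and let $g=g_{c_k}$. We have $\nu_i\cos^2\angle(f_i,g)=g(i)^2$, and these numbers sum to one. Together with Lemma 7 and (14), this gives

$$1-2\epsilon\le\sum_{i\in S_k\cup S_l}\nu_i\sin^2\angle(f_i,g)\le2\epsilon+2(1+\epsilon)\frac{\lambda_1}{\lambda_C}|c_k-c_l|^2.$$

The separation bound follows from $\epsilon\le1/10$. ∎

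#### Proof of Theorem 3

The lower bound is the spectral relaxation. If $r>1/2$, then $\tau>\lambda_C/2$, and so

$$E\le1\le C\lambda_1+\tau\le(2C\lambda_1/\lambda_C+1)\tau.$$

Assume now that $r\le1/2$. The squared kernel distance between $x_i$ and $x_j$ is at most $\min(2,|x_i-x_j|^2)$. Also $\mu_i=K_{ii}\le\lambda_1\nu_i+(K(I-P))_{ii}$, and the last terms are nonnegative and sum to $\tau$. Use the pivots of Lemma 1 as centers, with $\rho_{ij}=|x_i-x_j|^2$. By (5),

$$E\le2\tau+2\lambda_1\Omega.\tag{18}$$

Fix $b>C$. We have $X^u_{ab}=\langle u,\xi_{ab}\rangle$ with $\xi_{ab}=\sum_iv_a(i)v_b(i)x_i$. Let $U_b$ be the span of $\xi_{1b},\dots,\xi_{Cb}$. Then

$$\Omega=\sum_{b>C}\ \sum_{u\in U_b}\ \sum_{a\le C}(X^u_{ab})^2.$$

By (9), each innermost sum is at most $\frac43C\lambda_b/\lambda_C$. Hence $\Omega\le\frac43C^2\tau/\lambda_C$, and (18) gives the first bound.

Under (8), let $h_u$ be the projection of $w_u\psi_b$ onto the span of $\psi_1,\dots,\psi_C$. Put $s_b=\sum_{u\in U_b}\|h_u\|^2$. By Cauchy–Schwarz and (11),

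$$s_b=\Big\langle\psi_b,\sum_uw_uh_u\Big\rangle\le\Big(\mathbb E\Big[|w_{U_b}|^2\sum_u|h_u|^2\Big]\Big)^{1/2}\le\sqrt{51Cs_b}.$$

Thus $s_b\le51C$. By (7), $(X^u_{ab})^2\le4(\lambda_b/\lambda_C)|\langle\psi_a,w_u\psi_b\rangle|^2$. Therefore $\Omega\le204\,C\tau/\lambda_C$, and (18) gives the second bound. ∎

#### Proof of Theorem 4

Both claims are trivial if (8) fails, since their left sides are at most 2. So assume (8), and let $\widehat P=\widehat V\widehat V^\top$. The standard curvature argument [28] gives

$$\frac{\lambda_C-\lambda_{C+1}}2|P-\widehat P|_F^2\le\operatorname{tr}(K(P-\widehat P))\le\operatorname{tr}((K-\widehat K)(P-\widehat P)).$$

The first inequality follows by expanding in the eigenbasis of $K$. The second holds because $\widehat P$ maximizes $\operatorname{tr}(\widehat K\,\cdot)$ over projections of rank $C$. By Cauchy–Schwarz and (3), the quantity $\Delta=|P-\widehat P|_F^2/C$ satisfies

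$$\mathbb E\Delta\le\frac{16}{Cm\lambda_C^2}.\tag{19}$$

(a) Let $s_a\in[0,1]$ be the singular values of $V^\top\widehat V$. For a suitable orthogonal matrix $O$,

$$|\widehat V-VO|_F^2=2\sum_a(1-s_a)\le2\sum_a(1-s_a^2)=C\Delta.$$

By (2), $\sqrt{\delta(V,S)}$ and $\sqrt{\delta(\widehat V,S)}$ therefore differ by at most $\sqrt\Delta$ for every $S$. Given $\widehat V$, Lemmas 1 and 2 yield

$$\mathbb E\,\delta(\widehat V,\widehat S)\le6\,\delta(\widehat V,S^*)\le12\,\delta(V,S^*)+12\Delta.$$

Hence $\mathbb E\,\delta(V,\widehat S)\le24\,\delta(V,S^*)+26\,\mathbb E\Delta$. Theorem 1 and (19) complete the proof of (a).

(b) The *k*-means cost of a partition $S$ of the rows of $\widehat V$ into $C$ nonempty parts is $\frac12|\widehat P-\Pi_S|_F^2$. Therefore

$$|\Pi_{S^{\rm sv}}-\Pi_{S^{\rm opt}}|_F\le(1+\sqrt\alpha)\big(|\widehat P-P|_F+|P-\Pi_{S^{\rm opt}}|_F\big).$$

Since $K\succeq\lambda_CP$, Theorem 3 gives

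$$|P-\Pi_{S^{\rm opt}}|_F^2=2\operatorname{tr}(P(I-\Pi_{S^{\rm opt}}))\le2E/\lambda_C=O(C\lambda_1\tau/\lambda_C^2).$$

Combine this with (19). ∎

#### Proof of Theorem 5

Let $q=C-1$, and choose a rational $p\in[t/1200,t/600]$. In $\mathbb R^q$, place

- mass $\frac12-p$ at the origin,
- mass $\frac1{2q}$ at each $\mathbf e_k$,
- mass $p/q^2$ at $\mathbf e_k+\mathbf e_l$ for each ordered pair $(k,l)$, including $k=l$.

Realize this distribution by a uniformly weighted list $z_1,\dots,z_n$ with repetitions. Set $x_i=sz_i$, and let $s\to0$ with everything else fixed.

*Eigenvalues.* With $d_i=\sqrt{\mu_i}\,e^{-s^2|z_i|^2/2}$,

$$K_{ij}=d_id_j\sum_{h\ge0}\frac{s^{2h}\langle z_i,z_j\rangle^h}{h!},$$

and every term is positive semidefinite. Let $\mathcal A_s$ be the $C$-dimensional space of vectors $(d_ig(z_i))_i$ with $g$ affine. For a unit vector $f\perp\mathcal A_s$,

$$f^\top Kf=\frac{s^4}2\Big|\sum_if(i)d_iz_iz_i^\top\Big|_F^2+O(s^6).$$

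Test the inner matrix against a symmetric $A$ with $|A|_F=1$. Since $f\perp\mathcal A_s$, we may replace $z^\top Az$ by $z^\top Az-\sum_kA_{kk}z(k)$. This function vanishes at $0$ and at each $\mathbf e_k$, and it equals $2A_{kl}$ at $\mathbf e_k+\mathbf e_l$. Its mean square is $4p/q^2$. By Cauchy–Schwarz and the minimax principle,

$$\lambda_{C+1}\le2ps^4/q^2+O(s^6).$$

Keeping only the terms $h=0,1$ gives

$$\lambda_C\ge(1-o(1))\min_{a^2+|b|^2=1}\Big[\frac{a^2}4+\frac1{2q}\sum_k(a+sb_k)^2\Big]\ge(1-o(1))\frac{s^2}{16q},$$

because the bracket is at least $\max(a^2/4,\ s^2|b|^2/(8q))$. Hence $\lambda_{C+1}/\lambda_C^2\le(512+o(1))p\le t$ for small $s$.

For unit $f\perp\mathcal A_s$ we also have $|Pf|^2\le f^\top Kf/\lambda_C=O(s^2)$. So $P$ converges to the projection onto $\mathcal A_0$. By (2) the defect is continuous in $P$, and it suffices to bound it in this limit.

*Defect.* Let

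$$B(z)=\Big(1-\sum_kz(k),\ \sqrt q\,z\Big)\in\mathbb R^C,\qquad M=\sum_i\mu_iB(z_i)B(z_i)^\top.$$

The limiting embedding is $V_i=\sqrt{\mu_i}\,M^{-1/2}B(z_i)$. The origin and the points $\mathbf e_k$ contribute at most $I/2$ to $M$, and the remaining points contribute at most $6pI$. Thus $M\preceq2I$. It follows that $C\delta(V,S)$ is at least half the cost of fitting $C$ lines to the vectors $\sqrt{\mu_i}B(z_i)$.

Consider the locations $0$, $\mathbf e_k$ and $\mathbf e_k+\mathbf e_l$ with $k<l$. When $q=1$, use $0$, $\mathbf e_1$ and $2\mathbf e_1$. There are at least $C+q^2/4$ such locations. At each of them, the mass times $|B|^2$ is at least $p/q$.

The squared cosine between any two of their vectors $B$ is at most $4/5$. Their lines are therefore at least $\theta=\arccos\sqrt{4/5}$ apart, and $\sin^2(\theta/2)\ge1/20$. A fitted line makes an angle below $\theta/2$ with at most one of them. Hence

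$$C\delta(V,S)\ge\frac12\cdot\frac{q^2}4\cdot\frac pq\cdot\frac1{20}.$$

Since $q\ge C/2$, every partition has defect at least $p/320$ in the limit, and at least $p/400$ for small $s$. ∎
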